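# One Round Trip Finds the Min-Cut but Not the Max-Flow — The Limits of Coded Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The coded-feedback algorithm of Wang and Lin finds a min-cut of a unit-capacity acyclic network in one round trip. If the network has size $N$ and min-cut value $k$, its headers have $O(k\log N)$ bits. We show that this guarantee cannot be extended to an integral max-flow. For $2\le k\le N/2$, every protocol that finds one in a single round trip with probability $1/2$ needs forward headers of $\Omega(N)$ bits, even with nonlinear operations and unlimited feedback. Reporting the entire topology is therefore optimal up to a logarithmic factor. If every node is promised to lie on a source-destination path, $\Omega(\sqrt N)$ bits are still needed, already for $k=5$.

We then show that a few more round trips remove the obstacle. When $k$ is known, a new randomized coded-feedback algorithm finds an exact max-flow in $O(\log N)$ round trips with headers of $\mathrm{poly}(k,\log N)$ bits, or in $O(1/\epsilon)$ round trips with headers of $N^{\epsilon}\,\mathrm{poly}(k,\log N)$ bits.

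## 1 Introduction

In this paper, we study how much an acyclic network can learn from one wave of data packets and one wave of acknowledgements. With random linear network coding, the forward wave achieves the min-cut max-flow (**MCMF**) rate and reveals it to the destination [1]. Wang and Lin [2] showed that if the acknowledgements are coded too, every edge also learns whether it belongs to a particular min-cut. This takes $O(|V|)$ time.

The natural next step is to obtain the max-flow itself, that is, a largest set of edge-disjoint paths. A unicast session could then release all other edges and stop coding. Wang's max-flow algorithm [3] does this by repeated coded feedback and takes $O(|V|^2)$ time, as does distributed push-relabel [4]. Since cuts and flows are dual, one may hope that one round trip is enough here as well.

A small example shows what goes wrong. Two long branches leave a common trunk at a stage with three unit-capacity relays. Each branch is attached to two of the three relays and must route one path through one of them. If the branches cannot communicate, no pair of rules always avoids a collision. The destination could settle the matter with a few bits. However, if all stages look alike, neither branch knows which stage to report. The trunk discovers the fork when the acknowledgements arrive, but by then both branches have chosen.

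Earlier work addresses different questions. Network coding gives fast sequential algorithms for connectivity values [5]. The sketching and streaming lower bounds of [6, 7] concern the flow value, which is easy to obtain in our setting. Distributed algorithms with short messages find an exact max-flow in $|V|^{1/2+o(1)}(\sqrt{|V|}+\text{diameter})$ time [8], and approximate length-constrained flows in time polynomial in the length bound and $\log|V|$ [9]. These algorithms exchange messages in both directions at will. We count round trips instead, because control information carried by data and acknowledgements changes direction only twice per trip.

Our contributions are as follows. Here $N$ bounds the size of a unit-capacity acyclic network, $k$ is its **MCMF** value, and all flows are integral.

- For $2\le k\le N/2$, finding a max-flow in one round trip needs $\Omega(N)$-bit forward headers. For constant $k$, this is exponentially more than a min-cut needs.
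- Finding just two disjoint paths in one round trip needs $N/2^{O(k)}$ bits, even when $k$ such paths exist. Thus, with $\sqrt N$-bit headers, coding can attain rate $\Omega(\log N)$ where no protocol reliably sets up a second path.
- An $\Omega(\sqrt N)$ bound holds for max-flow with $k=5$ in networks without dead ends.
- If $k$ is known and paths have at most $D$ edges, then $\lceil\log_\rho(D+1)\rceil$ round trips with $O(k^4\rho^3\log^3N)$-bit headers suffice with high probability, for any integer $2\le\rho\le D+1$. Charging unit time per message as in [2], the choice $\rho=2$ takes $O(|V|\log|V|)$ time. This improves on [3] at the price of longer headers.

## 2 System Model & The Overall Approach

### 2.1 System Model

A network is a directed acyclic graph $G=(V,E)$ with unit-capacity edges, a source $s$ and a destination $d$. Parallel edges are allowed. Its *size* is $|V|+|E|$, and all nodes know an upper bound $N$ on it. Nodes and edges have distinct $O(\log N)$-bit identifiers. A node knows its own identifier, its incident edges and their directions, the identifiers of its neighbors, and whether it is $s$ or $d$.

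A *round trip* has two sweeps. In the forward sweep, each node waits for a message on every incoming edge and then sends a message on every outgoing edge. In the backward sweep, it waits for feedback on every outgoing edge and then sends feedback on every incoming edge. Nodes remember what they receive and may compute arbitrary functions of it. We also call the messages *headers*.

After the last round trip, the tail of each edge declares whether the edge is *selected*. The selected edges form a *flow of value $j$* if they are the union of $j$ edge-disjoint $s$–$d$ paths.

In our lower bounds, forward messages have $B\ge1$ bits and feedback is unlimited. Nodes may also share random bits and know **MCMF** in advance.

Two protocols serve as benchmarks. The first is the min-cut algorithm of [2]. It uses one round trip, and with generation size $k=\mathbf{MCMF}$ it sends $k$ symbols of $\mathrm{GF}(2^b)$ per message. By [2, Proposition 2], it fails with probability at most $|E|(|E|+1)2^{-b}$, so $O(k\log N)$ bits suffice. In the second, every node forwards its whole upstream graph, and $d$ returns a max-flow. This uses one round trip and $O(N\log N)$ bits.

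### 2.2 The Overall Methodology

The lower bound hides a fork at a random stage of a long network. The hiding step is the chain-rule argument familiar from augmented indexing, a problem that goes back to [10]. The collision step is a quantitative form of the classical fact that every two-coloring of $2k-1$ points contains a monochromatic $k$-set.

The algorithm fixes the flow on successively finer sets of layers. It uses isolation by random weights [11] and the Dulmage–Mendelsohn decomposition [12]. Its main new step shows that all subproblems can be solved in the same sweep, while no edge relays the completed data of more than $k$ of them.

We use three standard facts.

- **Pinsker's inequality.** Two distributions at total variation distance $\delta$ have divergence at least $2\delta^2$ nats.
- **The Schwartz–Zippel bound.** A nonzero polynomial of degree $t$ over $\mathrm{GF}(2^b)$ vanishes at a uniformly random point with probability at most $t2^{-b}$.
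- **The path formula** ([13], applied to the line graph). In an acyclic network, give weights in a commutative ring to edges and to pairs of consecutive edges. The weight of a path is the product of the weights along it. Let $P_{e,f}$ be the total weight of the paths that start with edge $f$ and end with edge $e$. For edge sets with $|A|=|A'|$, the determinant $\det[P_{e,f}]_{e\in A,f\in A'}$ is a signed sum of the weights of the systems of $|A|$ edge-disjoint paths from $A'$ to $A$.

We write $[n]=\{1,\dots,n\}$.

## 3 One Round Trip Cannot Find a Max-Flow

### 3.1 A Network with a Hidden Fork

Fix $k\ge2$ and put
$$\kappa=\binom{2k-1}{k},\qquad L=3k\kappa^2B .$$

A *gadget* is the union of $k$ branches. Branch $a\in[k]$ is specified by colors $c^a=(c^a_1,\dots,c^a_L)\in[k]^L$ and by a sequence $X^a=(X^a_1,\dots,X^a_L)$ of $k$-subsets of $[2k-1]$. Set $c^a_0=1$. For $t\in[L]$, and with $c=c^a_{t-1}$, stage $t$ of the branch has the following edges.

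1. The *hub* $\mathsf h(t-1,c)$ has one edge to each *relay* $\mathsf r(t,c,i)$, $i\in[2k-1]$.
2. Each relay $\mathsf r(t,c,i)$ has one edge to each *switch* $\mathsf x(t,c,i,c')$, $c'\in[k]$.
3. For $i\in X^a_t$, the switch $\mathsf x(t,c,i,c^a_t)$ has one edge to the hub $\mathsf h(t,c^a_t)$.

The last hub $\mathsf h(L,c^a_L)$ has one edge to a *buffer* $\mathsf p_a$, which has one edge to the *exit* of the gadget. Nodes and edges with the same labels in different branches are identified. Switches that get no outgoing edge are dead ends.

We choose the gadget at random. First choose the *fork* $J$ uniformly from $[L]$. The remaining choices are independent.

- For $t<J$, all branches share one uniform color $c_t$ and one uniform set $X_t$.
- For $t\ge J$, the colors $(c^1_t,\dots,c^k_t)$ form a uniform permutation of $[k]$, and each $X^a_t$ is uniform.

All branches therefore share the relays of stage $J$. After those relays they are disjoint until the exit.

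The network is a series of $T$ independent gadgets. The exit of each gadget is the hub $\mathsf h(0,1)$ of the next. The first hub is $s$ and the last exit is $d$. A node's identifier is its gadget number and label, and an edge is identified by its endpoints.

Each gadget has max-flow value exactly $k$. Indeed, its exit has $k$ incoming edges, and each stage before $J$ carries $k$ disjoint paths. The $k$ sets $X^a_J$ have size $k$ and hence have distinct representatives, after which each branch carries one path.

A gadget has at most $kL+1$ hubs. Charge to each hub its incoming edges and its relays and switches (or its buffer), with their edges. This is at most $6k^2$ nodes and edges per hub. The network thus has size at most $7k^3LT=21k^4\kappa^2BT$.

### 3.2 The Lower Bound

**Proposition 1 (Two Paths in One Round Trip).** *Let $k\ge2$, and suppose $T=\lfloor N/(21k^4\kappa^2B)\rfloor\ge1$. For every one-round-trip protocol with $B$-bit forward messages, there is a network of size at most $N$ with $\mathbf{MCMF}=k$ on which*
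$$P(\text{the selected edges form a flow of value at least }2)\le \exp\!\left(-\frac{T}{8k^2\kappa^2}\right). \tag{1}$$

*Proof:* We first show that the forward messages say little about the sets at the fork. We then show that two branches must sometimes choose the same relay, and finally combine the gadgets.

By averaging, it suffices to prove (1) for a deterministic protocol on the random network. Consider one gadget, and fix the messages entering its first hub. Let $M_a$ be the forward message received by $\mathsf p_a$. Define
$$Z^0=(J,c^1,\dots,c^k,X_1,\dots,X_{J-1}),\qquad Z=(Z^0,M_1,\dots,M_k),$$
and let $U_a=(X^a_J,\dots,X^a_L)$. Call a value of $Z$ *flat* if
$$P(X^a_J=A\mid Z)\ge \frac1{2\kappa}\quad\text{for every } a \text{ and every } k\text{-set } A\subseteq[2k-1].$$

- **Property 1:** Given $Z$, the variables $U_1,\dots,U_k$ are independent. Moreover, $Z$ is flat with probability at least $1/2$.

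The ancestors of $\mathsf p_a$ inside the gadget, and their local knowledge, are determined by $(c^a,X^a)$. In particular, a relay sees all $k$ of its switches whether or not the fork is at its stage. Hence $M_a$ is a function of $(c^a,X^a)$ alone.

Given $Z^0$, the $U_a$ are independent and $M_a$ is a function of $U_a$. Conditioning on the messages therefore preserves independence, and the law of $U_a$ given $Z$ is its law given $(Z^0,M_a)$.

The pair $(c^a,X^a)$ is uniform and independent of $J$. Given $(J,c^a)$, the other colors are independent of $X^a$. Measuring information in nats, the chain rule gives
$$I(X^a_J;M_a\mid Z^0)=\frac1L\sum_{t=1}^L I(X^a_t;M_a\mid c^a,X^a_1,\dots,X^a_{t-1})\le\frac{B\ln2}{L}. \tag{2}$$
The left side is the expected divergence of the law of $X^a_J$ given $Z$ from the uniform law. If some set has conditional probability below $1/(2\kappa)$, Pinsker's inequality makes this divergence exceed $1/(2\kappa^2)$. By Markov's inequality and a union bound over $a$,
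$$P(Z\text{ is not flat})\le \frac{2k\kappa^2B\ln2}{L}=\frac{2\ln2}{3}<\frac12 .$$

- **Property 2:** Condition on a flat $Z$, and let $a\ne a'$. Let $Y_a\in X^a_J$ be a function of $U_a$, and let $Y_{a'}\in X^{a'}_J$ be a function of $U_{a'}$. Then $P(Y_a=Y_{a'})\ge\beta$, where $\beta=(2k\kappa)^{-2}$.

For every $k$-set $A$ we have $P(Y_a\in A)\ge P(X^a_J=A)\ge1/(2\kappa)$. So every $k$-set contains an index $i$ with $P(Y_a=i)\ge1/(2k\kappa)$, and at most $k-1$ indices violate this inequality. The same holds for $a'$. Among the $2k-1$ indices, one satisfies both inequalities. Independence gives the claim.

We now turn to the output. Let $Y_a$ be the least $i\in X^a_J$ for which the switch $\mathsf x(J,c^a_{J-1},i,c^a_J)$ selects its outgoing edge. If there is none, let $Y_a=\min X^a_J$. Say that the gadget *fails* if either

- fewer than two buffers select their outgoing edges, or
- $Y_a=Y_{a'}$, where $\mathsf p_a,\mathsf p_{a'}$ are the first two buffers that do.

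If the output is a flow of value at least two, no gadget fails. At least two buffers are used, and the path through $\mathsf p_a$ passes through a stage-$J$ switch of branch $a$. If $Y_a=Y_{a'}$, two different paths pass through the same relay, which has only one incoming edge.

Let $Z^{(g)}$ denote the variable $Z$ of gadget $g$. Later forward messages depend on the first $g$ gadgets only through $Z^{(g)}$. Hence, given $Z^{(1)},\dots,Z^{(T)}$, the variables $U_a$ of all gadgets are independent and have the conditional laws considered above.

Fix $g$, and condition further on the $U_a$ of all later gadgets. This determines whether those gadgets fail. It also determines the feedback sent by the exit of gadget $g$, and so the decisions and feedback of its buffers.

In gadget $g$, the forward inputs of the stage-$J$ switches are now fixed. The feedback reaching such a switch of branch $a$ is computed from the feedback of $\mathsf p_a$ by nodes belonging only to branch $a$. Thus $Y_a$ is a function of $U_a$. By Property 2, if $Z^{(g)}$ is flat, gadget $g$ fails with conditional probability at least $\beta$.

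Apply this for $g=T,T-1,\dots,1$. Given all the $Z^{(g)}$, the probability that no gadget fails is at most $(1-\beta)^\Phi$, where $\Phi$ is the number of flat $Z^{(g)}$. By Property 1, each $Z^{(g)}$ is flat with probability at least $1/2$ given the earlier ones. Therefore
$$\mathbf E\big[(1-\beta)^\Phi\big]\le(1-\beta/2)^T\le e^{-\beta T/2},$$
which is (1). *Q.E.D.*

**Corollary 2 (Header Length).** *Consider one-round-trip protocols that succeed with probability at least $1/2$ on every network of size at most $N$ with $\mathbf{MCMF}=k$.*

*(a) For $k\ge2$, finding a flow of value at least two requires $B>N/(126k^6\kappa^4)$.*

*(b) For $2\le k\le N/2$, finding a max-flow requires $B=\Omega(N)$, with an absolute constant.*

*Proof:* By (1), $T<6k^2\kappa^2$. Hence $N/(21k^4\kappa^2B)<T+1\le6k^2\kappa^2$, which gives (a).

For (b), take the two-branch network of size at most $N/2$ and add $k-2$ parallel edges from $s$ to $d$. Their forward messages do not depend on the random network, and their feedback reaches only $s$. The proof of Proposition 1 is unchanged, and a max-flow must send two paths through the gadgets. *Q.E.D.*

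Since $\kappa\le4^k$, the bound in (a) exceeds $\sqrt N$ when $k=\lfloor(\log_2N)/20\rfloor$ and $N$ is large. Random coding delivers rate $k$ on the same networks with $O(\log^2N)$-bit headers.

### 3.3 Networks without Dead Ends

Dead ends could be removed by a preliminary backward sweep. We next show that this does not make short headers sufficient.

**Proposition 3 (No Dead Ends).** *Suppose a one-round-trip protocol finds a max-flow with probability at least $1/2$ on every network of size at most $N$ in which $\mathbf{MCMF}=5$ and every node lies on an $s$–$d$ path. Then $B=\Omega(\sqrt N)$.*

*Proof:* Use two-branch gadgets, now with $L=108B$ stages, and put $R=108B$. A *module* consists of an entry node, $R$ independent gadgets without their exits, three *collectors* $\mathsf y_1,\mathsf y_2,\mathsf y_3$, and an exit node. They are connected as follows.

- The entry has two edges to the first hub of each gadget and one edge to each collector. Each collector has one edge to the exit.
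- Each dead-end switch before the fork gets an edge to $\mathsf y_1$.
- Each other dead-end switch gets an edge to $\mathsf y_a$, where $a$ is its branch. At stage $J$, a switch belongs to branch $a$ if its last index is $c^a_J$.
- One gadget $\sigma\in[R]$ is chosen uniformly. Its two buffers lead to the exit, and all other buffers lead to $\mathsf y_3$.

The module has size $O(B^2)$ and max-flow value $5$, and every node lies on a path from its entry to its exit. Every max-flow uses both buffers of gadget $\sigma$.

Fix the messages entering the module. Let $\mathbf Z$ list the variables $Z$ of its $R$ gadgets. Let $M'_a$ be the forward message sent by $\mathsf y_a$, for $a=1,2$, and put $Z^*=(\sigma,\mathbf Z,M'_1,M'_2)$. Let $U^*_a$ list the variables $U_a$ of the $R$ gadgets.

Given $\mathbf Z$, the message $M'_a$ is a function of $U^*_a$ and does not depend on $\sigma$. So $U^*_1$ and $U^*_2$ are independent given $Z^*$.

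Write $\xi_i$ for the set $X^a_J$ of gadget $i$. The $\xi_i$ are independent given $\mathbf Z$, and $M'_{3-a}$ is conditionally independent of $U_a^*$. Hence
$$\sum_{i=1}^R I(\xi_i;M'_1,M'_2\mid\mathbf Z)=\sum_{i=1}^R I(\xi_i;M'_a\mid\mathbf Z)\le B\ln2 .$$
Together with (2), this gives
$$I(\xi_\sigma;Z^*)\le \frac{B\ln2}{L}+\frac{B\ln 2}{R}=\frac{\ln2}{54}.$$
This is the bound used in Property 1 for $k=2$. Thus, with probability at least $1/2$, the value of $Z^*$ is flat for the fork of gadget $\sigma$.

Now place $T$ independent modules in series. The variable $Z^*$ determines everything that the exit and $\mathsf y_3$ learn in the forward sweep. Once the later modules are also fixed, so is the feedback from these two nodes. The feedback from $\mathsf y_a$ is then a function of $U^*_a$, and so is $Y_a$ in gadget $\sigma$.

Define failure of a module as failure of its gadget $\sigma$. The rest of the proof of Proposition 1 applies with $Z^*,U^*_a$ in place of $Z,U_a$, and with $\beta=1/144$. The success probability is at most $e^{-T/288}$. For $T=200$ this is below $1/2$, and the network has size $O(B^2)$. *Q.E.D.*

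## 4 Finding a Max-Flow in a Few Round Trips

Assume that nodes know $k=\mathbf{MCMF}\ge1$ and a bound $D\le N$ on the number of edges of any path. If only a bound $n\ge k$ is known, one extra round trip of random coding with $O(n\log N)$-bit headers supplies $k$ with high probability [1].

Fix an integer $2\le\rho\le D+1$. Put $r=\lceil\log_\rho(D+1)\rceil$ and $H=\rho^r$.

### 4.1 A Layered Network Model

Ignore the edges leaving $d$, and then the nodes that $s$ cannot reach. Give $s$ level $1$, and give every other node a level one above the highest level of its in-neighbors. Subdivide edges so that each joins consecutive levels. The head of an original edge simulates the new nodes on it.

Add $k$ edges entering $s$. Also add $k$ disjoint paths from $d$ to a new node $d^*$ of level $H+1$, simulated by $d$. All of this can be done during the first forward sweep.

A node of level $t$ now has incoming edges in *layer* $t-1$ and outgoing edges in layer $t$. Layers $0$ and $H$ have exactly $k$ edges. From its identifier and layer, each edge $g$ gets a distinct *name* $\nu(g)$ in a known set $\mathcal N\subseteq\mathrm{GF}(2^b)$ of size $N^{O(1)}$.

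Initially all edges are *live*. The algorithm has $r$ phases, each one round trip long, with spacings $\ell=H,H/\rho,\dots,\rho$. It maintains the following condition.

> **Invariant for spacing $\ell$:** The live edges contain $k$ edge-disjoint paths from layer $0$ to layer $H$. For every $j$, the set $K_j$ of live edges in layer $j\ell$ has size exactly $k$.

Consider one phase. From now on, all paths use live edges only. *Slab* $j\ge1$ consists of layers $(j-1)\ell+1,\dots,j\ell$. A live edge is *marked* if its layer is a multiple of $\ell/\rho$ but not of $\ell$. The phase must decide which marked edges to keep.

Form a bipartite graph by joining $e\in K_j$ to $f\in K_{j-1}$ whenever a path leads from $f$ to $e$. By the invariant, it has a perfect matching $\mu$. Write $\partial S$ for the set of neighbors of $S\subseteq K_j$. Call $S$ *tight* if $|\partial S|=|S|$, or equivalently if $\partial S=\mu(S)$. Unions of tight sets are tight.

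A *block* $(A,A')$, with $A\subseteq K_j$ and $A'\subseteq K_{j-1}$, is a connected component of the union of all perfect matchings. A *linkage* of the block is a system of $|A|$ edge-disjoint paths from $A'$ to $A$. Its *trace* is its set of marked edges, which has size $(\rho-1)|A|$.

**Lemma 4.** *(a) Every block has a linkage, and any linkages of two different blocks of a slab are edge-disjoint.*

*(b) If $Q\subseteq S$ are tight, then $(S\setminus Q,\ \partial S\setminus\partial Q)$ is a union of blocks. These are exactly the blocks of the bipartite subgraph that it induces.*

*Proof:* (a) The paths of the invariant induce a perfect matching, so they give a linkage of each block. Now take any linkages of two different blocks, and extend their pairs of endpoints to a perfect matching. Suppose a path from $f$ to $e$ in one linkage shares an edge with a path from $f'$ to $e'$ in the other. Then $f$ reaches $e'$ and $f'$ reaches $e$. Exchanging partners gives a perfect matching that joins the two blocks, a contradiction.

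(b) Every perfect matching maps $S\setminus Q$ onto $\partial S\setminus\partial Q$. Replacing that part by any perfect matching of the induced subgraph gives another perfect matching. *Q.E.D.*

Blocks can therefore be solved separately. It remains to bring the data of each block to one node.

### 4.2 The Forward Messages

**Coding vectors.** In each phase, the edges of $K_0$ carry the $k$ unit vectors. Each pair of consecutive live edges gets a fresh uniform coefficient $\gamma\in\mathrm{GF}(2^b)$. Ordinary linear mixing then gives a coding vector $m_e$ for every live edge $e$.

By the path formula and the invariant, the determinant of the vectors in layer $H$ is a nonzero polynomial of degree $kH$ in the coefficients. Except with probability $kH2^{-b}$, these vectors are independent. In that event the vectors on every $K_j$ form a basis. We assume this event in the description below.

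**Open slabs.** For a node $v$ of level above $j\ell$, let $S_j(v)$ be the set of edges of $K_j$ from which $v$ is reachable. Put $W_j(v)=\mathrm{span}\{m_e:e\in S_j(v)\}$. For such $v$ and $j\ge1$, call slab $j$ *closed at $v$* if $S_j(v)$ is tight, and *open at $v$* otherwise.

Every path from $K_{j-1}$ to $v$ crosses $K_j$, so $S_{j-1}(v)=\partial S_j(v)$. Consequently,
$$W_0(v)\supseteq W_1(v)\supseteq\cdots,\qquad \dim W_j(v)=|S_j(v)|\le k. \tag{3}$$
Slab $j$ is open exactly when $W_j(v)\ne W_{j-1}(v)$. Hence *at most $k$ slabs are open at any node*. The whole chain (3) is described by at most $k+1$ subspaces and the indices at which it changes.

Let $Q_j(v)$ be the union of the sets $S_j(u)$ over all nodes $u\ne v$ that reach $v$ and at which slab $j$ is closed. This is the part of the slab already handled upstream of $v$. It is a tight subset of $S_j(v)$.

Let $\overline W_j(v)$ be the span of the vectors on $Q_j(v)$. By tightness, it is also the span of the vectors on $\partial Q_j(v)$. Thus, for $e\in K_j$ and $f\in K_{j-1}$,
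$$e\in Q_j(v)\iff m_e\in\overline W_j(v),\qquad f\in\partial Q_j(v)\iff m_f\in\overline W_j(v). \tag{4}$$

These spaces can be computed locally. If $v$ has level $j\ell+1$, then $W_j(v)$ is spanned by its incoming vectors and $\overline W_j(v)=0$. At higher levels, with $u$ ranging over the tails of the live edges into $v$,
$$W_j(v)=\sum_u W_j(u),\qquad \overline W_j(v)=\sum_{u:\ j\text{ closed}}W_j(u)+\sum_{u:\ j\text{ open}}\overline W_j(u). \tag{5}$$

**Records.** In each of $\Theta(\log N)$ independent *trials*, every marked edge $g$ draws an integer weight $w(g)$ from the distribution in Appendix A, with $h=k\rho$ and $M=|\mathcal N|$. The weights lie between $0$ and $O(k\rho\log N)$.

Let $y,z$ be indeterminates. For a live edge $e$ of slab $j$ and for $f\in K_{j-1}$, define
$$P_{e,f}(y,z)=\sum_{\text{paths }\pi\text{ from }f\text{ to }e}\gamma(\pi)\prod_{\text{marked }g\in\pi}z^{w(g)}\,(y-\nu(g)),$$
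where $\gamma(\pi)$ is the product of the coefficients along $\pi$. These polynomials are computed by the same mixing as the coding vectors, restarted in each slab, with one extra multiplication at each marked edge.

The *record* of $e$ contains $\nu(e)$ and $m_e$. For each $f\in K_{j-1}$ that reaches $e$, it also has an *entry* containing $\nu(f)$, $m_f$, and the polynomials $P_{e,f}$ of all trials.

### 4.3 A Coded-Feedback Max-Flow Algorithm

Each phase runs as follows.

§ **One Phase, at Node $v$**

*Forward sweep*

1. Compute the record of each live outgoing edge, and compute the spaces (5).
2. *Hold* the records forwarded in Line 5 by in-neighbors. If the live incoming edges of $v$ belong to some $K_j$ with $j\ge1$, hold their records too.
3. For each slab $j$ closed at $v$, take the held records with $m_e\notin\overline W_j(v)$, and in them the entries with $m_f\notin\overline W_j(v)$. Find the blocks of the resulting bipartite graph, and run SELECT on each.
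4. On each live outgoing edge, send that edge's record and the chain (3).
5. On each such edge, also send $\overline W_j(v)$ and the held records of slab $j$, for every slab $j$ open at $v$.

*Backward sweep*

6. Collect the names returned by SELECT at $v$ and the names received as feedback.
7. On each live incoming edge $g=(u,v)$, send the collected names of every slab that contains $g$ or is open at $u$.
8. A marked edge stays live if and only if its own name is sent over it.

§ **SELECT$(A,A')$**

1. For each trial in order, compute $\det[P_{e,f}]_{e\in A,f\in A'}$. Let $\lambda(y)$ be its leading coefficient as a polynomial in $z$.
2. At the first trial in which $\lambda$ has exactly $(\rho-1)|A|$ roots in $\mathcal N$, return those roots. If there is no such trial, return nothing.

After the last phase, the live edges are selected. If a failure of the random choices would make a message exceed the bounds below, the message is truncated.

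**Proposition 5 (Correctness and Overhead).** *With a suitable $b=O(\log N)$, the algorithm selects a max-flow with probability at least $1-1/N$. It uses $\lceil\log_\rho(D+1)\rceil$ round trips, forward headers of $O(k^4\rho^3\log^3N)$ bits, and feedback of $O(k^2\rho\log N)$ bits per edge and round trip.*

*Proof:* We show that a phase turns the invariant for $\ell$ into the invariant for $\ell/\rho$, and then count bits.

*SELECT returns a trace.* Fix a block and a trial. By the path formula,
$$\det[P_{e,f}]=\sum_{\text{traces }F}C_F(\gamma)\,z^{w(F)}\prod_{g\in F}(y-\nu(g)), \tag{6}$$
where $C_F$ is the signed sum of the coefficient monomials of the linkages with trace $F$. A monomial lists the consecutive edge pairs of its linkage and so determines the linkage. The $C_F$ are therefore nonzero polynomials of degree at most $kH$, and no two share a monomial.

Fix the weights, and let $\mathcal F^*$ be the family of heaviest traces. Let $\lambda^*(y)$ be the coefficient in (6) of the corresponding power of $z$. The name of an edge common to all members of $\mathcal F^*$ is a root of $\lambda^*$. At any other $x\in\mathcal N$, the value $\lambda^*(x)$ is a nonzero polynomial in $\gamma$. At least one such $x$ exists, namely the name of an unmarked edge.

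Except with probability $|\mathcal N|kH2^{-b}$, all these other values are nonzero. Then $\lambda=\lambda^*$, and its roots in $\mathcal N$ name exactly the edges of $\bigcap_{F\in\mathcal F^*}F$. There are $(\rho-1)|A|$ of them if and only if the heaviest trace is unique. By Lemma 6, this happens with probability at least $1/2$ in each trial, independently.

There are $N^{O(1)}$ blocks over all phases. Take $b$ and the number of trials to be sufficiently large multiples of $\log N$. Then, with probability at least $1-1/N$, every phase has independent vectors in layer $H$, and SELECT returns a trace $F(A)$ for every block. Its output depends only on the records of the block, so all nodes that run it on the same block agree.

*Every block is solved.* A node $v$ holds only records of slab $j$ that belong to $S_j(v)$. Suppose $e\in S_j(v)\setminus Q_j(v)$. On any path from the head of $e$ to $v$, slab $j$ is open at every node before $v$, since otherwise $e$ would lie in $Q_j(v)$. Hence $v$ holds the record of $e$.

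By (4), Line 3 therefore constructs exactly the subgraph induced by $S_j(v)\setminus Q_j(v)$ and $\partial S_j(v)\setminus\partial Q_j(v)$. By Lemma 4(b), SELECT is run only on true blocks.

Conversely, fix a block $(A,A')$ of slab $j$ and an edge $e\in A$. We have $S_j(d^*)=K_j$, so slab $j$ is closed at $d^*$. Choose a node $v$ of least level such that $e\in S_j(v)$ and slab $j$ is closed at $v$. Then $e\notin Q_j(v)$, so $v$ runs SELECT on this block.

*The answers arrive.* Suppose $v$ solves $(A,A')$, and let $g\in F(A)$. A path inside the slab leads from $g$ to some $e\in A$. Since $e\in S_j(v)\setminus Q_j(v)$, it continues to $v$ through nodes at which the slab is open. Line 7 carries $\nu(g)$ back along this whole path. The marked edges that stay live are thus exactly those in the traces $F(A)$.

By Lemma 4(a), the corresponding linkages form $k$ edge-disjoint paths from $K_{j-1}$ to $K_j$. These paths concatenate over all slabs, and each marked layer retains exactly $k$ edges. This is the invariant for $\ell/\rho$.

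After $r$ phases, every layer has exactly $k$ live edges, and the live edges contain $k$ edge-disjoint paths from layer $0$ to layer $H$. They are therefore the union of those paths. Undoing the layering gives a max-flow of $G$.

*Message lengths.* Each $P_{e,f}$ has degree less than $\rho$ in $y$ and $O(k\rho^2\log N)$ in $z$. A record has $O(k\log N)$ such polynomials, with $O(\log N)$ bits per coefficient, so it takes $O(k^2\rho^3\log^3N)$ bits. By (3), a message has at most $k^2+1$ records and $2k+1$ subspaces. This gives the forward bound. Feedback concerns at most $k+1$ slabs, each with at most $k(\rho-1)$ names. *Q.E.D.*

Taking $\rho=2$ gives $O(\log N)$ round trips with $O(k^4\log^3N)$-bit headers. For $0<\epsilon\le1$, taking $\rho=\lceil(D+1)^{\epsilon/3}\rceil$ gives at most $\lceil3/\epsilon\rceil$ round trips with $O(k^4N^\epsilon\log^3N)$-bit headers.

## 5 Discussions

### 5.1 Scope of the Lower Bounds

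The lower bounds concern integral flows that are fixed when the backward sweep ends. They do not cover fractional routing, or protocols that repair their choices in a further forward sweep. They are asymptotic, and we have not optimized their constants. For networks without dead ends, a gap remains between $\Omega(\sqrt N)$ and $O(N\log N)$.

### 5.2 More Than One Round Trip

We prove no lower bound for two or more round trips. It remains open whether a constant number of round trips suffices with $\mathrm{poly}(k,\log N)$-bit headers. Also, Proposition 5 reduces the number of round trips by using longer headers. We do not claim that it improves the running time when every bit is charged, as in [8, 9].

## 6 Conclusion

The one-round-trip guarantee of coded feedback for min-cuts has no counterpart for integral max-flows. On general unit-capacity acyclic networks, a protocol that finds the flow in one round trip needs headers almost as long as a description of the network. With logarithmically many round trips, coded feedback finds the flow using headers polynomial in the flow value and in the logarithm of the network size.

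## A Isolation with Small Weights

The isolation lemma of [11] uses a range of weights proportional to the size of the ground set, which would make our headers too long. The following variant keeps its threshold argument and uses memoryless weights, a device familiar from [14].

**Lemma 6.** *Let $\mathcal F$ be a nonempty family of sets of size at most $h$, on a ground set of size at most $M$. Put $\eta=1/(4h+1)$. Draw independent nonnegative integer weights with $P(w(g)\ge t)=(1-\eta)^t$, and cap them at $\lceil\eta^{-1}\ln(4M)\rceil$. With probability at least $1/2$, the heaviest member of $\mathcal F$ is unique.*

*Proof:* The cap changes some weight with probability at most $1/4$. It suffices to show that the uncapped weights produce a tie with probability at most $1/4$.

Consider an element $g$ that lies in some but not all members of $\mathcal F$, and put
$$\theta_g=\max_{F\not\ni g}w(F)-\max_{F\ni g}w(F\setminus\{g\}).$$
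This integer is independent of $w(g)$. The element $g$ lies in all heaviest sets exactly when $w(g)>\theta_g$. It lies in some but not all of them exactly when $w(g)=\theta_g$.

For every integer $\theta$, we have $P(w(g)=\theta)\le\frac{\eta}{1-\eta}P(w(g)>\theta)$. At most $h$ elements lie in all heaviest sets. Hence
$$P(\text{tie})\le\sum_gP(w(g)=\theta_g)\le\frac{\eta}{1-\eta}\sum_gP(w(g)>\theta_g)\le\frac{\eta h}{1-\eta}=\frac14 .$$
*Q.E.D.*
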